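# Optimal Regret in Goal-Oriented MDPs with Dead Ends

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider a learner that plays a sequence of rounds in a finite Markov decision process (MDP) with a goal state and a dead end. A round may last arbitrarily long, and it is won if it reaches the goal. The transition kernel is only known to lie in a given class, which may be any semialgebraic set. Akbarzadeh and Tekin studied one two-parameter class, the Gambler's Ruin Bandit Problem (GRBP), and obtained bounded regret in one region and logarithmic regret in the other. We determine the optimal regret for every class and every kernel in it. There are exactly three cases. The regret is bounded, or it must diverge but can do so arbitrarily slowly, or it is $(c+o(1))\log T$ for a constant $0<c<\infty$ that we identify. A single learner attains these rates at all kernels. We do not assume ergodicity, termination of all policies, known supports or a unique optimal policy. Finally, we show that infinitely many states allow a fourth case: in the fair GRBP with the goal at infinity, the optimal regret is an explicit multiple of $\sqrt{\log T}$.

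## I. Introduction

In a multi-armed bandit, a round consists of one action and one observation. Many tasks instead require a sequence of actions that continues until success or failure. A patient, for example, is treated until recovery or death, and the experience is then used for the next patient. Each round is a goal-oriented MDP with a dead end [2]. The regret is the expected number of successes lost through not knowing the transition probabilities.

Akbarzadeh and Tekin [1] introduced this learning problem for a random walk with two actions. They gave an algorithm whose regret is bounded or logarithmic depending on the two unknown probabilities, provided that its exploration rate is tuned to those probabilities. They also pointed out that no algorithm with logarithmic regret was known for general goal-oriented MDPs with dead ends. Their work raises three questions. Is logarithmic regret always possible? Exactly when is bounded regret possible? Can anything happen in between?

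The standard theory does not answer these questions, because rounds have no length limit. One round can carry an unlimited amount of information. The optimal value is also discontinuous in the kernel, since a loop with an arbitrarily small chance of reaching the goal is worth a sure win.

Our contributions are as follows.

- We divide any class of finite goal-oriented MDPs into a *bounded*, a *slow* and a *logarithmic* region. Every consistent learner has unbounded regret in the slow region, and regret at least $(c(P)-o(1))\log T$ at a kernel $P$ of the logarithmic region (Theorem 1).
- For every semialgebraic class and every nondecreasing $h\to\infty$, we construct one learner whose regret in the three regions is $O(1)$, $O(h(T))$ and $(c(P)+o(1))\log T$ (Theorem 2). No kernel is excluded. This statement is false for general compact classes (Proposition 1).
- We find the optimal constant for the GRBP (Corollary 1). We also prove an exact $\sqrt{\log T}$ law for the fair GRBP with the goal at infinity (Theorem 3).

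The results concern what is statistically possible. We make no claim of computational efficiency, and the lower-order terms depend on the kernel.

Section II reviews related work and Section III defines the problem. Section IV describes the regions and proves the lower bounds. Section V gives the learner. Sections VI and VII treat examples and the infinite GRBP, and Section VIII concludes.

## II. Related Work

### A. Gambler's Ruin Problem

The closest work is [1], which proves upper bounds for the GRBP. In survival bandits [3], a learner also gambles with unknown odds, but ruin ends the whole interaction. In our problem it ends one round.

### B. MDPs

Planning with dead ends is studied in [2]. Tarbouriech et al. [4] bound the regret in stochastic shortest path problems, and accommodate dead ends through a penalty and a reset. Worst-case bounds of order $\sqrt T$ that do not depend on the horizon are proved in [5], [6]. Palasamudram et al. [7] give a learner for reachability whose policies are eventually optimal. These works do not identify the optimal regret of a given instance.

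Optimal logarithmic constants are known for average-reward problems under recurrence assumptions [8], [9], [10], and for unstructured communicating MDPs [11], [12]. A lower bound for finite horizons appears in [13]. Our constant has the form introduced by Graves and Lai [8], with flow constraints as in [11], [13]. We take the notion of an end component from [14].

### C. Multi-armed Bandits

Our lower bounds use the change of measure of Lai and Robbins [15]. Bounded regret in structured bandits is studied in [16], and for finite classes in [17]. Dong and Ma [18] and Wagenmaker and Foster [19] attain the Graves–Lai constant in general decision problems, assuming a unique optimal decision and regular likelihood ratios. When that constant is zero, it does not distinguish between bounded and unbounded regret.

Our learner exhausts its hypotheses by compact sets. This idea comes from the work of Cover [20] and Dembo and Peres [21] on hypothesis testing.

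## III. Problem Formulation

### A. Definition of the Problem

The finite state set $\mathcal S$ consists of a goal $G$, a dead end $D$ and the non-terminal states. Each non-terminal state has finitely many actions. A *pair* $z=(s,a)$ is a non-terminal state together with one of its actions. A *kernel* $P$ assigns to each pair a distribution $P_z$ of the next state.

A round starts at a non-terminal state drawn from a known distribution $q$. It ends when $G$ or $D$ is reached. As in [1], every non-terminal state has a *terminal action* $F$ that leads directly to $G$ or $D$. Its success probability may be zero, in which case it means giving up.

The unknown kernel belongs to a known class $\mathcal P$. We assume that $\mathcal P$ is *definable*, meaning that it is described by a first-order formula over the reals that uses real constants, $+$, $\times$, $<$ and $\exp$. Every semialgebraic set is definable. Examples include the class of all kernels, classes with shared parameters such as the GRBP, and classes with linear, polynomial or logistic parametrizations. Bernoulli bandits and finite-horizon problems are special cases.

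### B. Value Functions and the Optimal Policy

A policy is a rule for playing one round, possibly randomized and history-dependent. Let $V_P(s)$ be the supremum over policies of the probability of reaching $G$ from $s$. It is standard [22] that $V_P(\cdot)$ is the least nonnegative function with $V_P(G)=1$ and $V_P(D)=0$ such that

$$\Delta_P(s,a):=V_P(s)-\sum_{s'}P_{(s,a)}(s')V_P(s')\ge 0\quad\text{for all }(s,a).\tag{1}$$

We call $\Delta_P(z)$ the *gap* of $z$. Every non-terminal state has an action with zero gap.

Put $V_P=\sum_s q(s)V_P(s)$, and let $V_P^\sigma$ be the probability that policy $\sigma$ wins the round. The *occupancy* of $\sigma$ is the vector of expected numbers of plays of the pairs. A stationary policy is *proper* if it ends the round almost surely from every state. The *uniform policy* chooses uniformly among all actions. Let $\sigma^0$ be the policy that chooses uniformly among the actions with zero gap.

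**Lemma 1.** *(i) If $\sigma$ ends the round almost surely, then $V_P-V_P^\sigma$ is the expected sum of the gaps of the pairs that it plays. (ii) The policy $\sigma^0$ is proper, and hence optimal.*

*Proof.* (i) The value of the current state plus the sum of the gaps played so far is a martingale. Stop it after $n$ steps and let $n\to\infty$, using bounded and monotone convergence.

(ii) Let $U$ be the set of non-terminal states from which no terminal state can be reached through zero-gap pairs. Each $s\in U$ has $V_P(s)>0$, since otherwise $(s,F)$ would have zero gap. Zero-gap pairs at states of $U$ lead only to $U$. Subtracting a small constant from $V_P(\cdot)$ on $U$ therefore preserves nonnegativity and (1). By minimality, $U$ is empty. ∎

### C. Online Learning

A learner chooses each action, possibly at random, from all transitions observed so far. It must end each round almost surely under every $P\in\mathcal P$. Let $N_z(T)$ be the number of plays of $z$ in the first $T$ rounds. By Lemma 1, the regret is

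$$\mathrm{Reg}_P(T):=TV_P-\mathbb E_P[\text{wins in }T\text{ rounds}]=\mathbb E_P\sum_z\Delta_P(z)N_z(T).\tag{2}$$

A learner is *consistent* if $\mathrm{Reg}_P(T)=o(T^a)$ for all $a>0$ and all $P\in\mathcal P$.

## IV. Form of the Optimal Regret

We first classify the pairs by what it costs to observe them. An *end component* is a nonempty set $E$ of pairs with two properties. Every possible successor of a pair in $E$ is the state of a pair in $E$, and these states can all reach one another using pairs of $E$. Choosing uniformly within $E$ visits all its states almost surely. Hence $V_P(\cdot)$ is constant on them, and every pair of $E$ has zero gap.

**Definition 1.** Fix $P$. Let $R$ be the set of pairs whose state can be reached from $q$ with positive probability. A pair in $R$ is

- *free* if it has zero gap and its state can be reached using only zero-gap pairs;
- *renewable* if it belongs to an end component;
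- *costly* if it is neither free nor renewable.

These sets are denoted by $Z_0$, $Z_\infty$ and $Z_c$.

The free pairs are those that $\sigma^0$ plays. Reaching a renewable pair may cause regret, but it can then be played any number of times in the same round.

**Definition 2.** Let

$$\mathcal B_0(P)=\{Q\in\mathcal P:\ V_Q>V_P,\ \ Q_z=P_z\text{ on }Z_0,\ \ P_z\ll Q_z\text{ on }R\},$$

$$\mathcal B(P)=\{Q\in\mathcal B_0(P):\ Q_z=P_z\text{ on }Z_\infty\}.$$

The kernel $P$ lies in the *bounded region* if $\mathcal B_0(P)$ is empty. It lies in the *logarithmic region* if $\mathcal B(P)$ is nonempty. Otherwise it lies in the *slow region*.

A *flow* with source $\mu\ge0$ is a vector $\eta\in[0,\infty)^R$ such that, at every reachable non-terminal state $s$,

$$\sum_a\eta_{(s,a)}=\mu q(s)+\sum_{z\in R}\eta_zP_z(s).\tag{3}$$

The occupancy of a policy with finite expected duration is a flow with source $1$. In the logarithmic region, define

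$$c(P)=\inf\Big\{\Delta_P\cdot\eta:\ \eta\text{ is a flow},\ \sum_{z\in R}\eta_z\,\mathrm{KL}(P_z\|Q_z)\ge1\text{ for all }Q\in\mathcal B(P)\Big\}.\tag{4}$$

Only costly pairs contribute to the sum in (4). Let $\mathcal K$ be the image of the set of flows under the map $\eta\mapsto(\Delta_P\cdot\eta,\ \eta|_{Z_c})$. It is a finitely generated convex cone, and so it is closed.

**Lemma 2.**

*(i) Every point of $\mathcal K$ is the image of $\mu$ times the occupancy of a proper stationary policy, for some $\mu\ge0$.*

*(ii) There is a finite $M>0$ such that $\sum_{z\in Z_c}\eta_z\le M\,\Delta_P\cdot\eta$ for every flow $\eta$.*

*(iii) For every learner and every $T$, the point $\big(\mathrm{Reg}_P(T),(\mathbb E_PN_z(T))_{z\in Z_c}\big)$ belongs to $\mathcal K$.*

*Proof.* (i) Given a flow $\eta$, put $\nu(s)=\sum_a\eta_{(s,a)}$. Let $\sigma$ choose $a$ at $s$ with probability $\eta_{(s,a)}/\nu(s)$ when $\nu(s)>0$, and choose $F$ elsewhere. Then (3) reads $\nu=\mu q+\nu P_\sigma$, where $P_\sigma$ is the transition matrix among the non-terminal states.

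Suppose first that $\mu=0$. Summing over states shows that no mass goes to a terminal state. Thus $\nu$ is a stationary measure, and its support is a union of recurrent classes. So $\eta$ is supported on end components, and its image in $\mathcal K$ is zero.

If $\mu>0$, iteration gives $\nu\ge\mu\sum_{n\ge0}qP_\sigma^n$. Hence $\eta'$, defined as $\mu$ times the occupancy of $\sigma$, is finite and satisfies $\eta'\le\eta$. The difference $\eta-\eta'$ is a flow with source zero, so $\eta$ and $\eta'$ have the same image. Changing $\sigma$ to $F$ at the states it never reaches makes it proper.

(ii) A policy that plays only zero-gap pairs plays only free pairs. By (i), a point of $\mathcal K$ whose first coordinate is zero is therefore zero. It suffices to choose $M$ for the finitely many generators of $\mathcal K$.

(iii) Averaged over the past, the learner's behavior in a given round is a randomized policy that ends almost surely. Modify it by switching to $\sigma^0$ after $L$ steps. The occupancy of the modified policy is a flow. The expected number of steps after the switch is at most a constant times the probability that the round lasts more than $L$ steps, so it tends to zero.

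As $L\to\infty$, the image of this flow thus converges to the regret and the expected costly counts of the round. The limit is finite by (ii), and it lies in the closed cone $\mathcal K$. Now sum over the rounds. ∎

The next lemma shows that the discontinuity of the value never makes $c(P)$ infinite.

**Lemma 3.** *In the logarithmic region, the infimum in (4) is attained and $0<c(P)<\infty$.*

*Proof.* Let $Q\in\mathcal B(P)$, and let $d$ be the largest total variation distance between $P_z$ and $Q_z$ over $z\in R$. Take a policy $\sigma$ that uses $F$ after a bounded number of steps, and let $\eta$ be its occupancy under $P$. Couple its trajectories under $P$ and $Q$ step by step. They separate with probability at most $d\sum_{z\in Z_c}\eta_z$. By Lemmas 1 and 2,

$$V_Q^\sigma\le V_P-\Delta_P\cdot\eta+dM\,\Delta_P\cdot\eta .$$

The supremum of the left side over such policies is $V_Q>V_P$. Hence $d>1/M$.

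By Pinsker's inequality, every $Q\in\mathcal B(P)$ has a pair $z\in R$ with $\mathrm{KL}(P_z\|Q_z)\ge2/M^2$. A large multiple of the occupancy of the uniform policy is therefore feasible in (4).

The constraints define a closed subset of $\mathcal K$, whose sublevel sets are compact by Lemma 2(ii). So the infimum is attained. It is positive because the origin is not feasible. ∎

**Theorem 1.** *Every consistent learner satisfies $\mathrm{Reg}_P(T)\to\infty$ in the slow region, and*

$$\liminf_{T\to\infty}\frac{\mathrm{Reg}_P(T)}{\log T}\ge c(P)$$

*in the logarithmic region.*

*Proof.* Fix $Q\in\mathcal B_0(P)$ and put $\gamma=V_Q-V_P>0$. Free pairs are defined with respect to $P$. Let $u_\rho$ be the probability, given the earlier rounds, that round $\rho$ plays a pair that is not free. Since $P$ and $Q$ agree on free pairs, $u_\rho$ is the same function of the history under both kernels. Put $U_T=\sum_{\rho\le T}u_\rho$.

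Under $P$, the first non-free pair of a round has a positive gap. Under $Q$, a round is won using only free pairs with conditional probability at most $V_P$. Its conditional regret is therefore at least $(\gamma-u_\rho)_+$. With $\Delta_{\min}$ the smallest positive gap of $P$, we obtain

$$\mathrm{Reg}_P(T)\ge\Delta_{\min}\,\mathbb E_PU_T,\qquad \mathrm{Reg}_Q(T)\ge\mathbb E_Q(\gamma T-U_T)_+ .\tag{5}$$

*Slow region.* Suppose that $\mathrm{Reg}_P$ is bounded. By (5), almost surely under $P$, the sequence $U_T$ is bounded and only finitely many rounds play a non-free pair. Each round is finite. Hence there is an $L$ such that, for every $T$, the event

$$A_T=\{U_T\le L,\text{ and the first }T\text{ rounds contain at most }L\text{ non-free plays}\}$$

has $P$-probability at least $1/2$.

Let $\beta\in(0,1]$ be the least ratio $Q_z(s')/P_z(s')$ over $z\in R$ and $s'$ with $P_z(s')>0$. Comparing the probabilities of histories gives $\Pr_Q(A_T)\ge\beta^L/2$. By (5), $\mathrm{Reg}_Q$ grows linearly, which contradicts consistency.

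*Logarithmic region.* Let $Q\in\mathcal B(P)$ and $A=\{U_T\le\gamma T/2\}$. By (5) and consistency, $\Pr_P(A)\to1$ and $\Pr_Q(A)\le T^{-1+o(1)}$. On $R$ the kernels differ only at costly pairs, whose expected counts are finite by Lemma 2. Wald's identity and the data-processing inequality give

$$\sum_{z\in Z_c}\mathbb E_PN_z(T)\,\mathrm{KL}(P_z\|Q_z)\ \ge\ {\Pr}_P(A)\log\frac1{\Pr_Q(A)}-\log2\ \ge\ (1-o(1))\log T.\tag{6}$$

Take a subsequence along which $\mathrm{Reg}_P(T)/\log T$ tends to its lower limit, which we may assume is finite. Divide the points of Lemma 2(iii) by $\log T$. By Lemma 2(ii), a further subsequence converges to a point of $\mathcal K$. By (6), this point satisfies every constraint of (4). Its first coordinate is thus at least $c(P)$. ∎

## V. An Online Learning Algorithm and Its Regret Analysis

Estimating $P$ and solving (4) at the estimate is not enough. The sets $Z_0$ and $Z_\infty$, the region and the constant $c(P)$ can all change under an arbitrarily small perturbation. Our learner instead commits to a compact hypothesis on which these objects are stable. It behaves optimally for that hypothesis, tests it continually, and restarts if the test fails.

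### A. Commit, Test and Restart

For each $P\in\mathcal P$, replace $P_z$ by the point mass at $D$ whenever $z\notin R(P)$. The resulting class is definable, and the law of the observations is unchanged. The condition $P_z\ll Q_z$ on $R(P)$ implies $R(P)\subseteq R(Q)$, so the regions and $c(P)$ are also unchanged. We work with this class from now on. It has the property

$$Q_z=P_z\text{ for all }z\in R(P)\quad\Longrightarrow\quad Q=P.\tag{7}$$

**Lemma 4.** *The class $\mathcal P$ has a partition into finitely many cells $\mathcal C_1,\dots,\mathcal C_k$ with the following properties.*

*(i) Each $\mathcal C_i$ is the union of nonempty compact sets $H_{i,1}\subseteq H_{i,2}\subseteq\cdots$.*

*(ii) The support of the kernel, the set of zero-gap pairs and the region are constant on each cell.*

*(iii) On each cell of the logarithmic region there is a continuous map $P\mapsto(\mu_P,\sigma_P)$. Here $\sigma_P$ is a proper stationary policy, and $\mu_P$ times its occupancy is optimal in (4).*

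*Proof.* The description of $V_P(\cdot)$ as the least solution of (1) is a first-order formula. There are finitely many patterns of supports and zero gaps, and each pattern determines $R$, $Z_0$ and $Z_\infty$. So the regions are definable.

The divergence is definable using $\exp$, and the occupancy of a proper stationary policy is a rational function of the policy and the kernel. Hence the set of $(\mu,\sigma)$ allowed in (iii) depends definably on $P$. It is nonempty by Lemmas 2(i) and 3. Apply definable choice and cell decomposition, as stated in the Appendix. ∎

For $P'$ and $P$ in one cell of the logarithmic region, let $\eta(P',P)$ be $\mu_{P'}$ times the occupancy of $\sigma_{P'}$ under $P$. The two kernels have the same support, so $\sigma_{P'}$ is proper under $P$. Thus $\eta$ is continuous, and $\Delta_P\cdot\eta(P,P)=c(P)$.

Fix a nondecreasing unbounded function $h\ge1$. The learner runs a sequence of *trials*, each with fresh data. A trial uses one of the sets $H=H_{i,n}$. All kernels in $H$ share the same $R$, $Z_0$, $Z_\infty$ and $\sigma^0$.

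A transition from $z\in R$ to $s'$ is *expected* if it has positive probability under the kernels in $H$. Whenever any other transition occurs, the learner ends the round, using $F$ if necessary, and stops the trial. We regard this fallback as part of every policy below.

A trial is divided into epochs. Some epochs $1=j_1<j_2<\cdots$ contain a *survey*:

- in the logarithmic region, $j_l=l^2$;
- in the slow region, the $j_l$ are chosen so that $h(j_l)\ge l$;
- in the bounded region, there are no surveys.

> **Algorithm 1: a trial on $H$, with integer parameters $b$ and $m_1,m_2,\ldots\ge1$**
>
> **Initialization.** Play the uniform policy for $b$ rounds. Stop unless every expected transition was observed. Discard these observations and set $H^0=H$.
>
> For $j=1,2,\ldots$:
>
> 1. **Survey.** If $j=j_l$, do the following for each $z\in R$ in turn. Play the uniform policy, over as many rounds as needed, until $z$ is played. If $z$ is renewable, choose uniformly within an end component containing $z$ until $z$ has been played $j_{l+1}^2$ times. Then use $F$ if the round has not ended.
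> 2. **Explore** (logarithmic region only). Choose any $P^j\in H^{j-1}$. Play $\sigma_{P^j}$ for $\lfloor\mu_{P^j}+\xi_j\rfloor$ rounds, where $\xi_j$ is uniform on $[0,1)$.
> 3. **Exploit.** Play $\sigma^0$ for $m_j$ rounds. Play further rounds of $\sigma^0$ until every free pair has been played at least $j^2$ times.
> 4. **Test.** Let $H^j$ consist of the $P\in H^{j-1}$ that satisfy (8) and, in the logarithmic region, (9). Stop if $H^j$ is empty.

Let $n_z(j)$ count the plays of $z$ in epochs $1,\dots,j$. Let $\hat P_{z,n}$ be the empirical distribution of the first $n$ outcomes of these plays. The tests are

$$\|\hat P_{z,n}-P_z\|_\infty\le b\,n^{-1/3}\qquad(z\in R,\ 1\le n\le n_z(j)),\tag{8}$$

$$n_z(j)\ge\sum_{r\le j}\eta_z(P^r,P)-b\,j^{2/3}\qquad(z\in R).\tag{9}$$

When a trial stops, the next one begins. Trial $t$ uses $H_{i,n(t)}$, where $i$ is drawn uniformly from $\{1,\dots,k\}$. We fix the parameters below, in the order $b=b(H)$, then $(m_j)$, then $n(t)$.

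Every round ends almost surely under every kernel. The uniform policy is always proper. Initialization can be passed only if all expected transitions have positive probability. In that case the paths that complete each instruction have positive probability, and any unexpected transition triggers the fallback.

### B. Regret Analysis

For each trial, draw in advance an independent i.i.d. sequence of successors for each pair. The $n$th play of a pair after initialization uses the $n$th entry. Thus $\hat P_{z,n}$ is defined for all $n$.

**Lemma 5.** *There is a $b=b(H)$, independent of $(m_j)$, such that under every $P\in H$ the trial on $H$ never stops with probability at least $1/2$.*

*Proof.* By compactness, the probabilities of the expected transitions are bounded below on $H$. So initialization succeeds with probability at least $3/4$ when $b$ is large.

Each coordinate of $n(\hat P_{z,n}-P_z)$ is a martingale with bounded increments. Given the past, the number of plays of $z$ in Step 2 of epoch $j$ has mean $\eta_z(P^j,P)$. Its second moment is uniformly bounded. Indeed, $\mu_{P'}$ is bounded on $H$, and the probability that $\sigma_{P'}$ ends within $|\mathcal S|$ steps under $P$ is bounded below over all starting states and all $P',P\in H$.

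Apply (A1) from the Appendix to these finitely many martingales, stopped when the trial stops. The probability that $P$ ever violates (8) or (9) is $O(b^{-2})$, uniformly on $H$. Choose $b$ so that it is at most $1/4$. ∎

We next consider a false hypothesis. Let $H'$ be a compact subset of a cell. Call $H'$ *compatible* with $H$ if its kernels give positive probability to every expected transition of $H$.

Suppose that $H'$ is compatible with $H$. The set of pairs that the policy $\sigma^0$ of $H$ plays under $Q\in H'$ depends only on the support of $Q$. By Lemmas 1(i) and 4(ii), $\sigma^0$ is then either optimal for all kernels in $H'$ or suboptimal for all of them.

**Lemma 6.** *Suppose that $H'$ is compatible with $H$ and that $\sigma^0$ is suboptimal on $H'$. There is a sequence $\varepsilon_j\to0$, independent of $(m_j)$, such that under every $Q\in H'$ the trial on $H$ reaches epoch $j$ with probability at most $e^{-(1-\varepsilon_j)j}$.*

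*Proof.* Let $J=Z_0$ if $H$ lies in the bounded region, and let $J=Z_0\cup Z_\infty$ otherwise. If epoch $j$ is completed, then

$$n_z(j)\ge j^2\qquad(z\in J).\tag{10}$$

In the logarithmic region, the surveys also give $n_z(j)\ge\lfloor\sqrt j\rfloor$ for every $z\in R$. By (8), the diameter of $H^j$ is at most $2b\lfloor\sqrt j\rfloor^{-1/3}$. If $P\in H^j$ and $r\le j$, then both $P$ and $P^r$ lie in $H^{r-1}$. Uniform continuity of $\eta$ on $H\times H$ and (9) give

$$n_z(j)\ge j\,\eta_z(P,P)-o(j)\qquad(z\in R,\ P\in H^j).\tag{11}$$

The error term is deterministic and depends only on $H$ and $b$.

Fix $(\bar P,\bar Q)\in H\times H'$. We choose weights $x_z\ge0$ such that

$$\sum_{z\in R}x_z\,\mathrm{KL}(\bar P_z\|\bar Q_z)\ge1.\tag{12}$$

All these divergences are finite by compatibility. There are two cases.

- If $\bar P_z\ne\bar Q_z$ for some $z\in J$, put a sufficiently large weight on that pair and zero on the others.
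- Otherwise, $\sigma^0$ wins with probability $V_{\bar P}$ under $\bar Q$. It is suboptimal there, so $\bar Q\in\mathcal B_0(\bar P)$. Thus $H$ is not in the bounded region, $J$ contains $Z_\infty$, and $\bar Q\in\mathcal B(\bar P)$. So $H$ lies in the logarithmic region, and we take $x=\eta(\bar P,\bar P)$.

Fix $\varepsilon\in(0,1)$ and put $a_z=\lfloor(1-\varepsilon)x_zj\rfloor$. We can choose neighborhoods $W$ of $\bar P$ and $W'$ of $\bar Q$ with the following property. For all large $j$, if $H^j$ meets $W$ and $Q\in W'$, then every $z$ with $x_z>0$ satisfies

$$n_z(j)\ge a_z,\qquad \mathrm{KL}(\hat P_{z,a_z}\|Q_z)\ge(1-\varepsilon)\,\mathrm{KL}(\bar P_z\|\bar Q_z).$$

The first inequality follows from (10) in the first case, and from (11) and continuity in the second. The second inequality then follows from (8) and the joint lower semicontinuity of the divergence.

The numbers $a_z$ are deterministic, and different pairs have independent successor sequences. By (A2) and (12), uniformly in $Q\in W'\cap H'$,

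$${\Pr}_Q(\text{epoch }j\text{ is completed and }H^j\cap W\ne\emptyset)\le j^{O(1)}e^{-(1-\varepsilon)^2j}.$$

Finitely many products $W\times W'$ cover $H\times H'$. The trial reaches epoch $j+1$ only if $H^j$ is nonempty. A union bound proves the lemma, since $\varepsilon$ was arbitrary and none of the bounds involves $(m_j)$. ∎

We now choose $(m_j)$. Lemma 6 applies to countably many pairs of sets from the family $\{H_{i,n}\}$. By diagonalization, there is a sequence $\bar\varepsilon_j\to0$ such that, for each such pair, $\bar\varepsilon_j\ge\varepsilon_j+j^{-1/2}$ for all large $j$. All trials use

$$m_j=\big\lceil e^{(1-\bar\varepsilon_j)j}\big\rceil.\tag{13}$$

The *regret of a trial* is the sum of the gaps of all pairs played in it, computed for the true kernel. Given the past, each round contributes at most $1$ in expectation.

**Lemma 7.** *Let $H'$ be a compact subset of some $H_{i,n}$, disjoint from $H$. The expected regret of the entire trial on $H$ is bounded uniformly over $Q\in H'$.*

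*Proof.* If $H'$ is not compatible with $H$, the trial stops within $b$ rounds. So assume that it is compatible. The probabilities of the expected transitions are then bounded below on $H'$. Given the past, a survey takes $O(1)$ rounds in expectation, however long its stays in end components are. Step 2 takes $O(1)$ rounds, and Step 3 takes at most $m_j+O(j^2)$ rounds in expectation.

Suppose first that $\sigma^0$ is suboptimal on $H'$. Then it is suboptimal on $H_{i,n}$. Apply Lemma 6 to $H$ and $H_{i,n}$. The expected number of rounds in the trial is at most

$$b+\sum_j\big(m_j+O(j^2)\big)e^{-(1-\varepsilon_j)j},$$

which is finite by (13).

Suppose next that $\sigma^0$ is optimal on $H'$. Then Step 3 causes no regret. If $H$ lies in the bounded region, only initialization remains, and we are done.

Otherwise, (7) and compactness give a $\delta>0$ such that

$$\max_{z\in R}\|P_z-Q_z\|_\infty\ge\delta\qquad(P\in H,\ Q\in H').$$

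After survey $l$, every pair of $R$ has been played at least $l$ times. By (8), passing the test of epoch $j_l$ requires $\|\hat P_{z,l}-Q_z\|_\infty\ge\delta-bl^{-1/3}$ for some $z\in R$. By Hoeffding's inequality, this has probability $O(e^{-\delta^2l/2})$. Steps 1 and 2 of epochs $j_l+1,\dots,j_{l+1}$ take $O(l)$ rounds in conditional expectation. The sum of $l\,e^{-\delta^2l/2}$ is finite. ∎

Finally, we choose $n(t)$. Let $L_n\ge1$ be a nondecreasing sequence that bounds the following quantities for every $H=H_{i,n}$:

- the number $b(H)$, and the numbers $\mu_P$ for $P\in H$;
- the expected number of rounds in a survey under any $P\in H$;
- the expected regret of the trial on $H$ under any $Q\in H_{i',n}$ with $i'\ne i$.

Set $n(t)=\max\{n\le t:L_n\le tL_1\}$. Then $n(t)$ is nondecreasing and tends to infinity.

**Theorem 2.** *For every definable class $\mathcal P$ and every nondecreasing unbounded $h\ge1$, the learner above satisfies, at every $P\in\mathcal P$,*

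$$\mathrm{Reg}_P(T)=\begin{cases}O(1)&\text{in the bounded region},\\ O(h(T))&\text{in the slow region},\\ (c(P)+o(1))\log T&\text{in the logarithmic region}.\end{cases}$$

*Here $h$ is first replaced by $\min\{h(T),1+\log T\}$, so that the learner is consistent.*

*Proof.* Fix $P\in\mathcal C_i$, and let $t_0$ be the first $t$ with $P\in H_{i,n(t)}$. Call a trial *correct* if its hypothesis contains $P$. By Lemma 5, each trial $t\ge t_0$ runs forever with conditional probability at least $1/(2k)$. So almost surely only finitely many trials start. Since $L_{n(t)}\le tL_1$, we also have

$$\Lambda:=\mathbb E_P\sum_tL_{n(t)}\,\mathbb I(\text{trial }t\text{ starts})<\infty.\tag{14}$$

The trials before $t_0$ have finite expected regret, by Lemma 7 with $H'=\{P\}$. The later incorrect trials and the initializations of the correct trials contribute at most $\Lambda$. In a correct trial, Step 3 causes no regret. This proves the claim in the bounded region.

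In the slow region, only the surveys of correct trials remain. Within $T$ rounds, no trial goes beyond epoch $T$, so no trial begins more than $h(T)$ surveys. These surveys contribute at most $\Lambda h(T)$.

In the logarithmic region, (13) shows that within $T$ rounds no trial goes beyond epoch

$$j(T)=1+\max\{j:m_j\le T\}=(1+o(1))\log T .$$

The surveys of correct trials contribute at most $\Lambda\sqrt{j(T)}$. Step 2 contributes at most $\sum_{j\le j(T)}\mathbb E_PY_j$, where

$$Y_j=\sum_{\substack{\text{correct trials that}\\ \text{reach epoch }j}}\Delta_P\cdot\eta(P^j,P).$$

By Lemma 1(i), each summand is at most $\mu_{P^j}$. Hence $Y_j$ is dominated by the integrable sum in (14).

Almost surely, only the last trial reaches arbitrarily large epochs. If it is correct, then $P^j\to P$ in that trial, by (8), the surveys and the strong law of large numbers. Thus $Y_j$ converges almost surely to $c(P)$ or to $0$. Dominated convergence gives $\limsup_j\mathbb E_PY_j\le c(P)$, and so

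$$\mathrm{Reg}_P(T)\le(c(P)+o(1))\log T .$$

The learner is therefore consistent, and Theorem 1 gives the matching lower bound. ∎

In the slow region no learner has the best possible order of regret. Given a consistent learner and a kernel $P$ in that region, apply Theorem 2 with $h(T)=1+\sqrt{\mathrm{Reg}_P(T)}$.

## VI. Examples

### A. The GRBP

In [1], the non-terminal states are $1,\dots,G-1$, the dead end is $0$, and $q(1)<1$. Action $C$ moves one step up with probability $p^C$ and one step down otherwise. Action $F$ wins with probability $p^F$. Both probabilities are unknown and lie in $(0,1)$.

Put $r=(1-p^C)/p^C$ and $B=1/(1+r+\dots+r^{G-1})$. Write $\mathrm{kl}$ for the divergence between Bernoulli distributions.

**Corollary 1.** *The optimal regret of the GRBP is bounded if $p^F\ge B$. If $p^F<B$, it is*

$$\Big(\frac{B-p^F}{\mathrm{kl}(p^F,B)}+o(1)\Big)\log T .$$

*One learner attains both rates without knowing either probability.*

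*Proof.* By [1, Lemma 1 and Theorem 2], action $C$ is optimal at every state $s\ge2$, and the value of state $1$ is $\max\{p^F,B\}$. Since $q(1)<1$, some free pair uses $C$, and state $1$ is reachable through free pairs. If $p^F\ge B$, then $(1,F)$ is also free. The free pairs then determine the kernel, so $\mathcal B_0(P)$ is empty.

Let $p^F<B$. There are no end components. The set $\mathcal B(P)$ consists of the kernels with the same $p^C$ in which $F$ succeeds with probability above $B$. So (4) requires $\sum_s\eta_{(s,F)}\ge1/\mathrm{kl}(p^F,B)$. The gap of $(s,F)$ is smallest at $s=1$, where it equals $B-p^F$. The policy that uses $F$ at state $1$ and $C$ elsewhere plays no other pair with positive gap. A multiple of its occupancy is therefore optimal. ∎

### B. The Slow Region

Let every round start at state $1$. There, $F$ wins with probability $1/2$, and $C$ leads to state $2$. At state $2$, action $F$ always loses. Action $C$ reaches the goal with an unknown probability $p\in[0,1)$, and otherwise stays at state $2$.

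At $p=0$, the only free pair is $(1,F)$, and $(2,C)$ is renewable. Every $p>0$ gives value $1$, so $p=0$ lies in the slow region. A consistent learner must keep returning to state $2$, but it can return as rarely as it likes by staying longer each time.

### C. Compactness Is Not Enough

**Proposition 1.** *There is a compact class in which every consistent learner has unbounded regret at some kernel of the bounded region.*

*Proof.* Take one non-terminal state with two terminal actions, whose success probabilities are $(x,y)$. Let $x_1,x_2,\ldots$ enumerate the rationals in $I=[1/4,1/2]$. The class

$$\{(x,\tfrac18):x\in I\}\ \cup\ \{(x,x):x\in I\}\ \cup\ \{(x_n,x_n+2^{-n-2}):n\ge1\}$$

is compact. The kernel $(x,1/8)$ lies in the logarithmic region for rational $x$, and in the bounded region for irrational $x$.

For a fixed learner and a fixed $T$, the regret at $(x,1/8)$ is continuous in $x$. So the set of $x$ with bounded regret is a countable union of closed sets. It contains no rational by Theorem 1, whose proof did not use definability. By Baire's theorem, it cannot be the set of all irrationals in $I$. ∎

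## VII. The GRBP with the Goal at Infinity

Now let $G=\infty$, and let every round start at state $1$. A round that never ends counts as won, and the learner sees the whole trajectory of each round before the next one. When $p^C\le1/2$, every round ends almost surely.

Write $p=p^C$ and $f=p^F$. The optimal value is $v=\max\{f,(2p-1)/p\}$, attained either by using $F$ at once or by always using $C$. For $p\le1/2$ this holds because a round can only be won through $F$. For $p>1/2$ it holds because the function $1-(1-v)r^{s-1}$ on $s\ge1$ satisfies (1) and tends to $1$.

So using $F$ at once is optimal exactly when $p\le p^*:=1/(2-f)$. Put

$$\kappa(f)=\mathrm{kl}(1/2,p^*)=\log\frac{2-f}{2\sqrt{1-f}}.$$

At $p=1/2$, a round that always uses $C$ has infinite expected length. A bound on expected counts, such as (6), is then of no use.

**Theorem 3.** *At $p=1/2$, every learner that is consistent on $(0,1)^2$ satisfies*

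$$\mathrm{Reg}(T)\ge(1-o(1))\,f\sqrt{\frac{2\log T}{\pi\,\kappa(f)}}.$$

*One consistent learner attains this bound, to first order, for every $f\in(0,1)$.*

*Proof.* Draw the successive outcomes $X_1,X_2,\ldots\in\{-1,1\}$ of action $C$ in advance, and do the same for $F$. Put $S_n=X_1+\dots+X_n$ and $M_n=-\min_{0\le i\le n}S_i$. At $p=1/2$, the reflection principle gives $\mathbb EM_n\sim\sqrt{2n/\pi}$, and Doob's inequality gives $\mathbb EM_n^2\le4n$. Call a round a *ruin* if it ends through action $C$. At $p=1/2$, the regret is $f$ times the expected number of ruins.

*Lower bound.* Restarting after a ruin raises the state from $0$ to $1$. Using $F$ and restarting does not raise the state. Hence, after $i$ uses of $C$ and $w$ ruins, the next non-terminal state is at most $1+S_i+w$. That state is at least $1$. So any learner that uses $C$ at least $n$ times suffers at least $M_n$ ruins.

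Fix $p'>p^*$ and $\varepsilon\in(0,1/2)$. Put

$$n=\big\lfloor(1-2\varepsilon)\log T/\mathrm{kl}(1/2,p')\big\rfloor .$$

Let $A$ be the event that $C$ is used at most $n$ times in $T$ rounds. On $A$, at least $T-n$ rounds begin with $F$, which is suboptimal at $(p',f)$. Consistency gives $\Pr_{p'}(A)\le T^{-1+o(1)}$.

The event $A$ is determined by $X_1,\dots,X_n$, the outcomes of $F$ and the learner's randomness. At $p=1/2$, the likelihood ratio of $X_1,\dots,X_n$ against $p'$ is at most $T^{1-\varepsilon}$ with probability tending to $1$. Therefore

$${\Pr}_{1/2}(A)\le o(1)+T^{1-\varepsilon}\,{\Pr}_{p'}(A)\to0 .$$

By the Cauchy–Schwarz inequality,

$$\mathrm{Reg}(T)\ge f\,\mathbb E[M_n\mathbb I(A^c)]\ge f\,\mathbb EM_n-o(\sqrt n).$$

Let $\varepsilon\downarrow0$ and $p'\downarrow p^*$.

*Upper bound.* Use $F$ in round $1$. In round $\rho\ge2$, let $\hat f$ be the empirical success rate of $F$, and put

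$$n_\rho=\min\{\log\rho/\kappa(\hat f),\ \log^2\rho\},$$

with $1/\kappa(0)=\infty$ and $1/\kappa(1)=0$. If $C$ has been used fewer than $n_\rho$ times, use $C$ throughout the round. Otherwise use $F$ at once. After a round that never ends, switch permanently to UCB1 [23] on these two policies. One of them is optimal, so UCB1 has regret $O(\log T)$.

Before the switch, at most $1+\log^2\rho$ of the first $\rho$ rounds use $C$. So $\hat f$ is based on at least $\rho/2$ outcomes for large $\rho$. By Hoeffding's inequality, for each $\varepsilon>0$ there is a random $\tau$ with finite mean such that, in all rounds $\rho>\tau$ before the switch,

$$\frac{\log\rho}{(1+\varepsilon)\kappa(f)}\le n_\rho\le\frac{(1+\varepsilon)\log\rho}{\kappa(f)}.\tag{15}$$

We check consistency. If $p\le p^*$, using $F$ at once is optimal, and the regret is $O(\log^2T)$.

If $p>p^*$, choose $\varepsilon$ with $\mathrm{kl}(1/2,p)\ge(1+\varepsilon)^2\kappa(f)$. Suppose that $F$ is used in a round $\rho>\tau$ before the switch. All earlier rounds that used $C$ were ruins, so $S_i\le0$ for some $i\ge n_\rho$. Chernoff's bound gives $\Pr(S_i\le0)\le e^{-i\,\mathrm{kl}(1/2,p)}$. By (15), the event in question has probability $O(\rho^{-1-\varepsilon})$, which is summable. The regret is again $O(\log^2T)$.

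At $p=1/2$, the switch almost surely never occurs. Put $n=\lceil(1+\varepsilon)\log T/\kappa(f)\rceil$. If the $w$th round that uses $C$ begins after $i$ uses of $C$, then $S_i=-(w-1)$. So at most $1+M_n$ such rounds begin with $i<n$. By (15), all other such rounds up to $T$ occur by round $\tau$. Hence

$$\mathrm{Reg}(T)\le f\,(1+\mathbb EM_n+\mathbb E\tau).$$

Let $\varepsilon\downarrow0$. ∎

## VIII. Conclusion

We determined the optimal regret of every finite goal-oriented MDP with dead ends, under any definable prior knowledge of the kernel. Logarithmic regret is always attainable. Bounded regret is attainable exactly when the free pairs and the observable supports exclude every kernel with a higher value. When the renewable pairs are also needed, and suffice, the regret diverges arbitrarily slowly. The fair GRBP shows that other rates appear with infinitely many states. Efficient learners and sharp finite-time bounds remain open.

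## Appendix: Standard Results

**Hájek–Rényi–Chow inequality** [24]. If $(W_n)$ is a martingale with $W_0=0$ and $\mathbb E(W_n-W_{n-1})^2\le v$ for all $n$, then

$$\Pr\big(|W_n|>bn^{2/3}\text{ for some }n\ge1\big)\le\frac v{b^2}\sum_{n\ge1}n^{-4/3}.\tag{A1}$$

**Method of types** [25, Theorem 11.2.1]. If $\hat Q_n$ is the empirical distribution of $n$ independent samples from a distribution $Q$ on $\mathcal S$, then

$$\Pr\big(\mathrm{KL}(\hat Q_n\|Q)\ge x\big)\le(n+1)^{|\mathcal S|}e^{-nx}.\tag{A2}$$

**Definable sets.** The real field with exponentiation is o-minimal [26]. Two consequences are used [27, Chapters 3 and 6].

- *Definable choice.* A definable family of nonempty sets has a definable selection.
- *Cell decomposition.* Given finitely many definable functions on a definable set, the set has a finite partition into connected, locally closed cells on which all the functions are continuous.

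A locally closed subset of Euclidean space is an increasing countable union of compact sets.

## References

[1] N. Akbarzadeh and C. Tekin, "Gambler's ruin bandit problem," arXiv:1605.06651, 2016.

[2] A. Kolobov, Mausam and D. Weld, "A theory of goal-oriented MDPs with dead ends," UAI, 2012.

[3] C. Riou, J. Honda and M. Sugiyama, "The survival bandit problem," preprint, 2022.

[4] J. Tarbouriech, E. Garcelon, M. Valko, M. Pirotta and A. Lazaric, "No-regret exploration in goal-oriented reinforcement learning," ICML, 2020.

[5] Z. Zhang, X. Ji and S. S. Du, "Horizon-free reinforcement learning in polynomial time: the power of stationary policies," COLT, 2022.

[6] R. Zhou, Z. Zhang, M. Fazel and S. S. Du, "Asymptotically optimal regret for reinforcement learning without horizon dependence," arXiv:2607.19854, 2026.

[7] A. Palasamudram, J. Svoboda, S. Bansal and K. Chatterjee, "Reinforcement learning for reachability: guaranteeing asymptotic optimality," arXiv:2605.24740, 2026.

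[8] T. L. Graves and T. L. Lai, "Asymptotically efficient adaptive choice of control laws in controlled Markov chains," SIAM J. Control Optim., 1997.

[9] A. N. Burnetas and M. N. Katehakis, "Optimal adaptive policies for Markov decision processes," Math. Oper. Res., 1997.

[10] J. Ok, A. Proutiere and D. Tranos, "Exploration in structured reinforcement learning," NeurIPS, 2018.

[11] V. Boone and O.-A. Maillard, "The regret lower bound for communicating Markov decision processes," preprint, 2025.

[12] V. Boone, "Asymptotically optimal regret in communicating Markov decision processes," preprint, 2025.

[13] A. Tirinzoni, M. Pirotta and A. Lazaric, "A fully problem-dependent regret lower bound for finite-horizon MDPs," preprint, 2021.

[14] L. de Alfaro, *Formal Verification of Probabilistic Systems*, Ph.D. thesis, Stanford University, 1997.

[15] T. L. Lai and H. Robbins, "Asymptotically efficient adaptive allocation rules," Adv. Appl. Math., 1985.

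[16] T. Lattimore and R. Munos, "Bounded regret for finite-armed structured bandits," NIPS, 2014.

[17] K.-S. Jun and C. Zhang, "Crush optimism with pessimism: structured bandits beyond asymptotic optimality," NeurIPS, 2020.

[18] K. Dong and T. Ma, "Asymptotic instance-optimal algorithms for interactive decision making," ICLR, 2023.

[19] A. Wagenmaker and D. J. Foster, "Instance-optimality in interactive decision making: toward a non-asymptotic theory," COLT, 2023.

[20] T. M. Cover, "On determining the irrationality of the mean of a random variable," Ann. Statist., 1973.

[21] A. Dembo and Y. Peres, "A topological criterion for hypothesis testing," Ann. Statist., 1994.

[22] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994, Section 7.2.

[23] P. Auer, N. Cesa-Bianchi and P. Fischer, "Finite-time analysis of the multiarmed bandit problem," Machine Learning, 2002.

[24] Y. S. Chow, "A martingale inequality and the law of large numbers," Proc. Amer. Math. Soc., 1960.

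[25] T. M. Cover and J. A. Thomas, *Elements of Information Theory*, 2nd ed., Wiley, 2006.

[26] A. J. Wilkie, "Model completeness results for expansions of the ordered field of real numbers by restricted Pfaffian functions and the exponential function," J. Amer. Math. Soc., 1996.

[27] L. van den Dries, *Tame Topology and O-minimal Structures*, Cambridge University Press, 1998.
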